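# Exact Growth Exponent of Age-of-Information over a Line of Work-Conserving Energy Harvesting Transmitters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies status updates relayed by $n$ identical energy harvesting transmitters in series. Status generation and energy arrivals are independent Poisson processes, and the service time is negligible. Each transmitter is work-conserving, has a buffer of fixed capacity $K\ge1$ and a battery of fixed capacity $B\ge1$, and drops a packet when its buffer overflows. Let $m=\lfloor K/B\rfloor+1$. Under the First-Come-First-Served (FCFS) discipline, the average age of information is shown to be $n^{1-1/m+o(1)}$ as $n\to\infty$. The age therefore grows more slowly than every power of $n$ if and only if the buffer is smaller than the battery. For $K\ge B$, the throughput is asymptotic to $rmB/\ln n$, where $r$ is the energy arrival rate. Under the Last-Come-First-Served (LCFS) discipline, the same exponent is an upper bound, and it is exact when $K=1$ or $K<B$.

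## I. Introduction

Remote monitoring requires fresh information at the receiver. Freshness is commonly measured by the *age of information* (AoI) [2], which is the time since the newest received status was generated. When sensors are spread along a pipeline, a road or a border, a status may need many hops to reach the receiver, and every relay may depend on harvested energy. The designer must then choose how many packets and how much energy each relay can store.

For one hop, Zheng, Zhou, Jiang and Niu [1] obtain closed-form average penalties for every buffer capacity $K$ and battery capacity $B$. They find that the loss caused by a finite battery decays geometrically in $B$, and they recommend LCFS with a unit buffer. Their FCFS throughput depends on the two capacities only through $K+B$. The output of such a transmitter is not Poisson, so these formulas cannot be iterated along a line.

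Optimal single-hop policies with controlled status generation are studied in [3]–[5]. Ref. [6] treats two energy harvesting hops with infinite batteries. Without energy constraints, [7] proves the optimality of freshest-first service in multihop networks with exponential servers, and [8] shows that the average AoI of a line of such preemptive servers is additive over the hops. Ref. [9] analyzes finite-buffer lines with hop-by-hop acknowledgments and no batteries.

The closest results on long lines come from probability theory. The signal-recovery system of van den Berg and Tóth [10] and the forest fire of Volkov [11] correspond to $K=0$ and $B=1$. There, deliveries at distance $n$ form a renewal process with intervals of order $\ln n$. A buffer makes packets wait and destroys this renewal structure. We know of no earlier determination of the growth of AoI along a line with both finite buffers and finite batteries.

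This paper connects $n$ copies of the negligible-service-time transmitter of [1] in series. The capacities $K,B\ge1$ and the Poisson rates are fixed as $n\to\infty$. Put
$$m=\lfloor K/B\rfloor+1,\qquad \kappa=1-1/m .$$
The contributions are as follows.

1. Under FCFS, the average AoI is $n^{\kappa+o(1)}$, and the average of the penalty $\Delta^p$, $p\ge1$, is $n^{p\kappa+o(1)}$. The exponent jumps from $0$ to $1/2$ at $K=B$.
2. For $K\ge B$, the throughput is $(1+o(1))\,rmB/\ln n$. One consequence is that larger batteries can lower the throughput of a long line.
3. Under LCFS with a unit buffer, the average AoI is $n^{1/2+o(1)}$ for $B=1$ and $n^{o(1)}$ for every $B\ge2$.

The proofs adapt several known ideas. These are the last-passage representation of queues in series [12], Gumbel weights [13], change of measure in a tube and coarse-graining [14], [15], doubling arguments for subadditive means [16], and path crossing [17].

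Section II describes the model, and Section III introduces the basic tools. Section IV gives the results, which Section V interprets. Section VI concludes. The longer proofs are in the appendices.

## II. System Model

### A. Status Update Model

The source, node $0$, generates packets as a Poisson process of rate $\lambda>0$. A packet that leaves node $j-1$ arrives at node $j$ at once. If the battery there is nonempty, the packet uses one energy unit and leaves immediately. Otherwise it waits in a buffer with $K\ge1$ places. There is no feedback between nodes.

Under FCFS, packets are served in order, and a packet that finds a full buffer is dropped. Under LCFS, the packet with the latest time stamp is served first, and the stalest packet is dropped when the buffer overflows.

Let $X_j(I)$ be the number of packets that leave node $j$ during the interval $I$. These counts are the same under both disciplines. FCFS is assumed except in Section IV-B.

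### B. Energy Model

Energy units arrive at node $j$ as a Poisson process $E_j$ of rate $r>0$. All the Poisson processes are independent. An arriving unit serves a waiting packet if there is one. Otherwise it is stored in a battery of capacity $B\ge1$. If the battery is full, the unit is discarded. Below, the word *overflow* refers only to this event. No relation between $\lambda$ and $r$ is assumed.

### C. Objective Functions

Let $U_j(t)$ be the latest time stamp that has left node $j$ by time $t$, and let $\Delta_n(t)=t-U_n(t)$. The system regenerates whenever a new packet finds all $n$ batteries full. The average penalty and the throughput are
$$C_n(p)=\lim_{t\to\infty}\frac1t\int_0^t\Delta_n(s)^p\,ds,\qquad \rho_n=\lim_{t\to\infty}\frac{X_n(0,t]}{t},$$
and they equal the corresponding steady-state means. The average AoI is $C_n(1)$.

## III. Cuts and Characteristics

In all lemmas and proofs, time is scaled so that $r=1$, and $L=\ln n$. The system starts before time $-n^5$ with empty buffers and full batteries. All estimates are uniform in the starting time, so they hold in steady state. We extend the line to $4n$ nodes, which does not affect the first $n$. We also attach auxiliary independent energy processes to the integers $j\le0$.

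An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. We write $x\lesssim y$ if, for each $\varepsilon>0$, w.o.p. $x\le n^\varepsilon y$ for all indicated parameter values. Constants may depend on $\lambda,K,B$ and on small parameters fixed before $n\to\infty$.

A *cut* on $(u,t]$ is a nondecreasing, left-continuous, integer-valued step function $\gamma$. Suppose it has $M$ constant pieces, and that $R$ energy units arrive at node $\gamma(s)$ at times $s\in(u,t]$. Its *cost* is
$$c(\gamma)=BM+R .$$
A packet *crosses* $\gamma$ if it leaves node $\gamma(s)$ at time $s$ for some $s\in(u,t]$.

The *characteristic* $\Gamma$ from $(j,t)$ is constructed backward in time. Let $i$ be the largest node in $[1,j]$ that holds a packet at time $t$.

- If there is no such node, put $\Gamma=0$ at all times up to $t$.
- Otherwise let $u$ be the last overflow time of node $i$ before $t$, or the starting time if there is none. Put $\Gamma=i$ on $(u,t]$, and continue with the characteristic from $(i,u)$.

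We set $\Gamma(t+)=j$. At every time $s\le t$, the nodes in $(\Gamma(s),\Gamma(s+)]$ hold no packets.

**Lemma 1.** *Let $\gamma$ be a cut on $(u,t]$, and let $\Gamma$ be the characteristic from $(j,t)$.*

*(a) At most $c(\gamma)$ packets cross $\gamma$. A packet crosses $\gamma$ if it has not left node $\gamma(u+)$ by time $u$ but has left node $\gamma(s)$ by time $s$, for some $s\in(u,t]$.*

*(b) A packet that has left node $\Gamma(s)$ by time $s\le t$ has, by time $t$, either left node $j$ or been dropped at a node $\le j$.*

*(c) Suppose $\Gamma\ge1$ on $(u,u']$ and this restriction has cost $c$. At least $c-2B$ distinct packets cross it, and exactly $c$ do so if $u$ is a jump time and $u'=t$. None of them has left node $\Gamma(u)$ by time $u$.*

**Proof:** During one piece, a node can spend only its stored energy, at most $B$, and the energy that arrives. For the second claim in (a), take the first piece by whose end the packet has left the current node. Since $\gamma$ is nondecreasing, the packet leaves that node during that piece.

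A characteristic jumps only over empty nodes and into an empty node. Hence a packet that is beyond it stays beyond it until dropped. This proves (b), the distinctness in (c), and the last claim of (c).

Each complete piece of $\Gamma$ starts with a full battery, ends with an empty one, and contains no overflow. Its crossings therefore equal its cost. Truncating either end loses at most $B$. ∎

**Lemma 2.** *Fix $\varepsilon>0$. The following hold w.o.p. for all nodes in $[-n^4,4n]$ and all intervals in $[-n^4,0]$.*

*(a) $E_j(I)\le2|I|+L^2$. Every interval of length $L^2$ contains a source arrival and an overflow at each node $j\ge1$.*

*(b) If $1\le T\le3L$ and $|I|\le T$, then any $\lceil L^2e^T\rceil$ consecutive nodes include one with $E_j(I)=0$.*

*(c) Consider a cut that ends in $[-n^4,0]$, lies in $h$ consecutive nodes, and has $M$ pieces and $R$ arrivals. Its duration $d$ satisfies*
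$$d\le M\ln(h/M)+3(M+R)\ln L+L\ln L .$$

*(d) If such a cut costs at most $Bd/T+\sigma$, where $\varepsilon L\le T\le3L$, then $d\le L^5(1+\sigma+he^{-T})$.*

**Proof:** See Appendix A. ∎

Let $W(h)$ be the longest time spent in $h$ consecutive positive nodes by a characteristic from $(j,t)$, over $j\le4n$ and $t\in[-n^4/2,0]$. By Lemma 1(b), $W(h)$ also bounds the time that a packet spends in $h$ consecutive nodes.

We need one more observation. Since $K,B\ge1$, an interval that contains both a packet arrival and an energy arrival at a node also contains a departure from it. By induction,
$$X_j(I)=0\ \Longrightarrow\ X_0(I)=0\ \text{ or }\ E_i(I)=0\text{ for some }1\le i\le j. \tag{1}$$

## IV. Long-Line Regime

### A. FCFS Discipline

The first lemma shows that dense traffic is thinned quickly.

**Lemma 3.** *For each $\varepsilon\in(0,1/20)$ there is a constant $\alpha>0$ such that the following holds for all large integers $H$, with $\theta=\ln H$ and $J=\lceil\alpha\theta\rceil$. Condition on the entire evolution of nodes $0,\dots,k$. Take $B(J+2)$ consecutive packets that leave node $k$ within a time span of $(1-\varepsilon)J\theta$. With probability at least $H^{1-m-\varepsilon}$, one of them is dropped in the next $2H$ nodes.*

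**Proof:** See Appendix B. ∎

Thinning limits both the delay and the throughput.

**Lemma 4.** *$W(h)\lesssim h^\kappa$ for $1\le h\le4n$, and $\limsup_n\rho_n\ln n\le mB$.*

**Proof:** See Appendix C. ∎

The next lemma shows that the thinning goes no further.

**Lemma 5.** *If $K\ge B$, then $\liminf_n\rho_n\ln n\ge mB$.*

**Proof:** See Appendix D. ∎

After restoring the time unit, Lemmas 4 and 5 give the throughput.

**Theorem 1.** *Consider the line of Section II with fixed $\lambda,r>0$ and $K\ge B\ge1$. Then*
$$\lim_{n\to\infty}\rho_n\ln n=rB\left(\lfloor K/B\rfloor+1\right).$$
*If instead $1\le K<B$, then $\limsup_n\rho_n\ln n\le rB$.*

**Theorem 2.** *Consider the line of Section II under FCFS, with fixed $\lambda,r>0$ and $K,B\ge1$. For every fixed $p\ge1$,*
$$\lim_{n\to\infty}\frac{\ln C_n(p)}{\ln n}=p\kappa=p\,\frac{\lfloor K/B\rfloor}{\lfloor K/B\rfloor+1}.$$
*Moreover, for each $\varepsilon>0$, the steady-state probability that the AoI exceeds $n^{\kappa+\varepsilon}$ decays faster than every power of $n$.*

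**Proof:** By (1) and Lemma 2(a), w.o.p. some packet leaves node $n$ during $(-L^2,0]$. Its total delay is at most $W(n)$. Lemma 4 gives $\Delta_n(0)\lesssim n^\kappa$, which is the last claim.

An accepted packet leaves a node within $K$ energy arrivals. Hence $\Delta_n(0)\le(nK+1)y$ unless one of the $n+1$ Poisson processes has a gap of length $y$ in $[-(nK+2)y,0]$. Every moment of $\Delta_n(0)$ is therefore polynomially bounded in $n$. The Cauchy–Schwarz inequality now gives $C_n(p)\le n^{p\kappa+o(1)}$.

For the lower bound, Jensen's inequality reduces the problem to $p=1$. If $K<B$, it suffices to note that $C_n(1)\ge1/\lambda$.

Let $K\ge B$, and work in steady state. Put $x=(1+\varepsilon)L/m$, and take $n/2\le j<n$. Lemma 5 gives $\mathbb E X_j(-x,0]\ge(1+\varepsilon/2)B$. The second moment is $O(L^2)$, since $X_j(I)\le B+E_j(I)$. Thus
$$\mathrm P\{X_j(-x,0]\ge B+1\}=\Omega(L^{-2}).$$
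Independently of this event, node $j+1$ harvests nothing in $(-x,0]$ with probability $e^{-x}$. If both events occur, that node holds a packet at time $0$. So the number $Q$ of packets held in nodes $1,\dots,n$ satisfies $\mathbb EQ=\Omega(n^{\kappa-\varepsilon/m}L^{-2})$.

Packets keep their order, so all $Q$ of them were generated after $U_n(0)$. Consequently
$$Q\le2\lambda\Delta_n(0)+\sup_{y\ge0}\{X_0(-y,0]-2\lambda y\}.$$
The supremum has a finite mean that does not depend on $n$. Take expectations and let $\varepsilon\to0$. ∎

### B. LCFS Discipline

**Theorem 3.** *Consider the line of Section II under LCFS, with fixed $\lambda,r>0$, $K,B\ge1$ and $p\ge1$. Then $C_n(p)\le n^{p\kappa+o(1)}$. If $K=1$ or $K<B$, then $C_n(p)=n^{p\kappa+o(1)}$.*

**Proof:** Let $s$ be the last departure time of node $j$ up to time $t$. It is the same under both disciplines. We have $U_j(t)\le U_{j-1}(s)$ under FCFS and $U_j(t)=U_{j-1}(s)$ under LCFS. By induction on $j$, the LCFS age never exceeds the FCFS age.

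For $K<B$, the lower bound is again $C_n(1)\ge1/\lambda$. For $K=1$, packets keep their order, so the lower bound in Theorem 2 applies unchanged. ∎

## V. Impact of the Buffer and Battery Capacities

Table I summarizes Theorems 1 and 2.

**Table I.** Long-line behavior under FCFS.

| Buffer capacity | Average AoI | Throughput |
|---|---|---|
| $1\le K<B$ | $n^{o(1)}$ | at most $(1+o(1))\,rB/\ln n$ |
| $B\le K<2B$ | $n^{1/2+o(1)}$ | $(1+o(1))\,2rB/\ln n$ |
| $2B\le K<3B$ | $n^{2/3+o(1)}$ | $(1+o(1))\,3rB/\ln n$ |
| $(m-1)B\le K<mB$, $m\ge2$ | $n^{1-1/m+o(1)}$ | $(1+o(1))\,mrB/\ln n$ |

The following informal picture explains the exponent. Suppose that $B$ packets pass every $T$ time units, with $r=1$. Delaying a packet requires an energy gap of length about $T$, which has probability about $e^{-T}$. Dropping one requires a gap that covers $K+B+1$ packets.

For evenly spaced packets, such a gap would have length $(K+B)T/B$. However, packets form tight groups of $B$ often enough that a gap of length $mT$ suffices. This is the content of Lemma 3 and the source of the integer part. Thinning continues until $ne^{-mT}\approx1$, and the accumulated delay is then $ne^{-T}\approx n^{1-1/m}$.

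Larger buffers thus keep the traffic dense enough to be delayed often. Going from $K=B-1$ to $K=B$, with $B\ge2$, multiplies the average AoI by $n^{1/2+o(1)}$. The unit buffer recommended for one hop in [1] gives subpolynomial age on a long line exactly when each battery stores at least two units.

The throughput is not monotone in $B$. With $K=6$, raising $B$ from $3$ to $4$ lowers it from about $9r/\ln n$ to about $8r/\ln n$.

## VI. Conclusions and Future Work

For a line of identical work-conserving transmitters with Poisson arrivals and negligible service time, this paper determined the growth exponent of the FCFS average AoI for all fixed $K,B\ge1$. The exponent depends only on $\lfloor K/B\rfloor$ and vanishes exactly when $K<B$.

The results are asymptotic, and the factors $n^{o(1)}$ are not determined. The exact LCFS exponent for $K\ge\max\{B,2\}$ and the throughput constant for $K<B$ also remain open.

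## Appendix A: Proof of Lemma 2

Suppose that in a unit interval node $j$ harvests at least $K+2B+1$ units while node $j-1$ harvests none. For $j=1$, require instead that the source is silent. At most $B$ packets then arrive at node $j$, so it overflows. These events have a fixed positive probability and are independent over disjoint intervals. Parts (a) and (b) now follow from Poisson tail bounds, independence, and a union bound over integer times and nodes.

For (c), fix the $M$ nodes of the cut, the number of arrivals on each piece, and the integer part of its end time. Start at that integer time and extend each piece backward as far as its number of arrivals allows. This reaches at least as far back as the given cut. The length obtained is a sum $\Sigma_{M+R}$ of $M+R$ independent unit exponentials. Thus $d\le1+\Sigma_{M+R}$, where
$$\mathrm P\{\Sigma_N\ge x\}\le L^Ne^{-(1-1/L)x}. \tag{2}$$
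There are at most $(eh/M)^M2^{M+R}$ choices of nodes and counts. Summing (2) over these choices, over $M$ and $R$, and over the polynomially many locations proves (c).

For (d), the cost assumption gives $MT+RT/B\le d+\sigma T$. Combining this with (c),
$$M+R\le M\ln\frac{e\,hL^3e^{-T}}{M}+\sigma T+L^2\le hL^3e^{-T}+\sigma T+L^2 .$$
Substituting into (c) proves (d). ∎

## Appendix B: Proof of Lemma 3

### 1) A last-passage estimate

For independent unit exponentials $\xi_{i,j}$, define
$$G(M,h)=\max_{1\le j_1\le\dots\le j_M\le h}\sum_{i=1}^M\xi_{i,j_i},\qquad \bar G(M,h)=\mathbb EG(M,h),$$
with $\bar G(0,h)=0$. The mean of the maximum of $h$ unit exponentials lies in $[\ln h,1+\ln h]$. Therefore
$$M\ln\lfloor h/M\rfloor\le\bar G(M,h)\le\bar G(M-1,h)+1+\ln h. \tag{3}$$

**Lemma 6.** *There are constants $C$ and $\nu$ with the following properties.*

*(a) $\mathrm P\{|G(M,h)-\bar G(M,h)|\ge x\}\le Ce^{-x/(C\sqrt M)}$.*

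*(b) $\bar G(M,h)\le M(\ln(h/M)+\nu+o(1))$ as $M\to\infty$, uniformly in $h\ge M^{10}$.*

*(c) For every $\delta\in(0,1)$ there are $M_0$ and $\eta>0$ such that, for all large $h$,*
$$\mathrm P\{G(M_0,M_0h)\ge M_0(\ln h+\nu+\eta)\}\ge e^{-\delta\eta M_0}.$$

**Proof:** A 1-Lipschitz function of independent unit exponentials, in the Euclidean norm, has exponential tails about its mean, with absolute constants [18]. Since $G$ is $\sqrt M$-Lipschitz, (a) follows.

Give each row $i$ an independent Poisson process of points $(x,y)$ with intensity $dx\,e^{-y}dy$. Let $\Lambda(M,x)$ be the maximum of $y_1+\dots+y_M$ over one point per row with $0\le x_1\le\dots\le x_M\le x$. Put $\Lambda_M=\Lambda(M,M)$. The map $(x,y)\mapsto(sx,y+\ln s)$ preserves the intensity, so
$$\Lambda(M,x)\overset{d}{=}\Lambda_M+M\ln(x/M). \tag{4}$$
By Kingman's subadditive ergodic theorem, $\Lambda_M/M\to\nu=\lim\mathbb E\Lambda_M/M$. Since $\Lambda_1$ is standard Gumbel, $\nu>1/2$.

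Split a path for $\Lambda_{kM}$ into $k$ blocks of $M$ rows, and round the end position of each block up to an integer. There are at most $(e(M+1))^k$ outcomes. For each outcome, the blocks lie in intervals of total length at most $k(M+1)$. By (4), independence and the arithmetic–geometric mean inequality, for $0<\beta<1$,
$$\mathbb Ee^{\beta\Lambda_{kM}}\le\left(e^2(M+1)\,\mathbb Ee^{\beta\Lambda_M}\right)^k .$$
Apply Jensen's inequality and let $k\to\infty$. The case $M=1$ shows that $\nu<\infty$, and in general
$$\mathbb Ee^{\beta(\Lambda_M-\nu M)}\ge\frac1{e^2(M+1)}. \tag{5}$$

*Part (b).* Put $w=M\ln^2h$. Assign to $(i,j)$ the interval $[\,j+(i-1)(w+1),\ j+i(w+1))$ in row $i$. Let $Z$ be the largest height in the last unit of this interval, and set $\xi_{i,j}=-\ln(1-\exp(-e^{-Z}))$. These are independent unit exponentials, and
$$\xi_{i,j}\le\ln(1+e^Z)\le\max\{Z,\ln M\}+1/M .$$
With probability at least $1-Mhe^{-w/M}\to1$, every assigned interval contains a height of at least $\ln M$. Along any path, the assigned intervals are disjoint and ordered. Hence $G(M,h)\le\Lambda(M,h+M(w+1))+1$ with probability tending to one. Now (b) follows from (4), the convergence of $\Lambda_M/M$, and (a).

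*Part (c).* We first show that the bound
$$\mathrm P\{\Lambda_M>\nu M+y\}\le e^{-\delta y}\quad\text{for all }M\ge1,\ y>0 \tag{6}$$
is false. Assume it. Take $M$ large and $y=M^{1/10}$. Call the region $|x_i-i|\le M^{3/4}$, $1\le i\le M$, the tube.

Suppose a path is outside the tube in row $i$, and let $x=\lceil x_i\rceil$. Its weight is at most the sum of a copy of $\Lambda(i,x)$ and a copy of $\Lambda(M-i,M+1-x)$. By Pinsker's inequality,
$$i\ln\frac xi+(M-i)\ln\frac{M+1-x}{M-i}\le-\sqrt M .$$
By (4) and (6), some such path has weight at least $\nu M-y$ with probability at most $2M^2e^{-\delta(\sqrt M-y)/2}$.

Next multiply every positive height in the tube by $1+4y/M$. This multiplies the intensity there by a function $f$. The likelihood ratio of the new Poisson law has second moment
$$\exp\left(\sum_i\int(f-1)^2\,dx\,e^{-y'}dy'\right)=\exp\left(O(M^{7/4}y^2/M^2)\right)=1+o(1).$$
A path in the tube of weight at least $\nu M-y$ now has weight greater than $\nu M+y$, because $\nu>1/2$. By Cauchy–Schwarz and (6), such a path exists in the original process with probability at most $2e^{-\delta y/2}$.

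Thus $\mathrm P\{\Lambda_M\ge\nu M-y\}\le3e^{-\delta y/2}$. With $\beta=\delta/4$, (6) also gives $\mathbb Ee^{2\beta(\Lambda_M-\nu M)}\le2$. By Cauchy–Schwarz, the left side of (5) is $O(e^{-\beta M^{1/10}})$, a contradiction.

So (6) fails for some $M_0$ and some $y=\eta M_0>0$. As $h\to\infty$, the points $(j/h,\ \xi_{i,j}-\ln h)$ converge to the Poisson points of row $i$. This gives (c). ∎

### 2) The departure recursion

Apply Lemma 6(c) with $\delta=\varepsilon^2/20$, and set $\alpha=8/(\varepsilon\eta)$. Renumber node $k$ as $0$. Label the given packets $-B+1,\dots,JB+B$, and put $N=JB+B-1$.

Let $D_{i,j}$ be the time at which packet $i$ leaves node $j$, and let $A_i=D_{i,0}$. Let each node use its energy units in order of arrival, and let $b_{i,j}$ be the arrival time of the unit used by packet $i$. As long as none of the given packets is dropped, for $i\ge1$,
$$b_{i,j}=\max\{D_{i-B,j},\,b_{i-1,j}\}+\xi_{i,j},\qquad D_{i,j}=\max\{D_{i,j-1},\,b_{i,j}\}. \tag{7}$$
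Indeed, that unit is the first to arrive after the previous unit has arrived and the $B$-th previous packet has left.

For any accepted packet, define $\xi_{i,j}$ in the same way from its accepted predecessors. For other packets, use auxiliary exponentials. Given the input of a node and the arrival times of its earlier units, the next accepted packet and the maximum in (7) are determined. By the memoryless property, the $\xi_{i,j}$ with $i\ge1$ are therefore independent unit exponentials. They are also independent of the trajectories of the packets $i\le0$, which later packets do not affect.

Fix $j\in[H,2H)$. Condition on the values $D_{i,j'}$ and $b_{i,j'}$ for $i\le0$ and $j'\le j$, assuming that packets $-B+1,\dots,0$ pass node $j$. Define the variables for $i\ge1$ by (7), ignoring drops. We prove the following.

**Claim.** *With conditional probability at least $H^{-\varepsilon/2}$, some $K+B+1$ consecutive values $D_{i,j}$ lie within a span of $(m+\varepsilon/10)\theta$.*

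### 3) Proof of the claim

Regard packets as rows and nodes as columns. A *run* is a set of consecutive rows in one column. A *chain* is a sequence of runs in which a run ending in row $i$ is followed by one starting in row $i+B$, in the same or a later column.

By (7), $D_{N,j}$ is the maximum of $A_N$ and the values of the chains that end in row $N$ by column $j$. The value of a chain is its total weight plus a starting value. If the chain starts at $(i,j')$, the starting value is $A_{i-B}$ for $i>B$, and is at most $D_{0,j'}$ for $i\le B$.

Call the rows $B,2B,\dots,JB$ *marked*. The best expected value available from marked rows alone is
$$V=\max\Big\{\max_{1\le l\le J}\big[A_{lB}+\bar G(J-l,j)\big],\ \max_{1\le j'\le j}\big[D_{0,j'}+\bar G(J,j-j'+1)\big]\Big\}.$$
By (3) and the assumption on the span,
$$V\ge A_N+\tfrac34\varepsilon J\theta. \tag{8}$$
Let the maximizing term contain $\bar G(M_*,h_*)$. Then (3) and (8) give $M_*\ge\varepsilon J/2$.

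*Favoring the marked rows.* Suppose $h_*\ge e^{\theta/3}$, and put $h_1=\lfloor h_*/M_*\rfloor$. Divide the last $M_*$ marked rows into blocks of $M_0$ rows and fewer than $M_0$ single rows. Within the last $h_*$ columns, give them successive disjoint ranges, of $M_0h_1$ columns per block and $h_1$ columns per single row.

Let $\Pi$ be the event that each block satisfies the event in Lemma 6(c) with $h=h_1$, and that each single row has a weight of at least $\ln h_1$ in its range. It is an intersection of independent increasing events, each with probability bounded below by a constant. Also
$$\mathrm P(\Pi)\ge2^{-M_0}e^{-\delta\eta J}\ge2H^{-\varepsilon/2}.$$
By Lemma 6(b), on $\Pi$ we have
$$D_{JB,j}\ge V+\eta M_*-o(\theta)\ge V+3\theta. \tag{9}$$
If $h_*<e^{\theta/3}$, let $\Pi$ be the sure event.

*Typical weights.* A *tail of level $l$* is a chain of $J-l+1$ runs that ends in row $N$, whose first run lies in the rows $((l-1)B,(l+1)B)$ and ends at or after row $lB$, and whose other runs avoid marked rows. Put $z=\theta^{2/3}$. Given $\Pi$, the following hold with probability tending to one, for all $l$ and all $h\le j$.

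1. In the last $h$ columns, the best path through the marked rows $lB,\dots,JB$ weighs at least $\bar G(J-l+1,h)-2z$.
2. In the last $h$ columns, every tail of level $l$ weighs at most $\bar G(J-l+1,h)+3z$.
3. Any $B$ consecutive weights in one column sum to at most $\theta+z$.

To verify this, first omit the conditioning. By monotonicity, it suffices to check the smallest and largest $h$ for each value of $\lfloor\bar G(J-l+1,h)\rfloor$. This leaves $O(\theta^2)$ values of $h$.

Within a run, each additional row increases the residue modulo $B$, and between runs the residue is unchanged. A tail therefore has at most $3B$ more rows than runs, so there are $\theta^{O(1)}$ possible sets of rows. Fix one. By quantile coupling, the weight of each of its $O(1)$ longer runs is at most $\xi'+O(\ln(2+\xi'))$, for independent unit exponentials $\xi'$. Unless some $\xi'$ exceeds $\theta^2$, the best tail weight is at most a copy of $G(J-l+1,h)$ plus $O(\ln\theta)$.

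By Lemma 6(a), and by the Gamma tail for item 3, each of the $\theta^{O(1)}$ required bounds fails with probability $e^{-\Omega(\theta^{1/6})}$. Item 1 is an increasing event, so by Harris's inequality conditioning on $\Pi$ only increases its probability. Each bound in items 2 and 3 involves at most one marked row, and hence at most one factor of $\Pi$. Conditioning multiplies its failure probability by at most a constant.

Now assume $\Pi$ and items 1–3. By item 1 and (8), $D_{N,j}\ge D_{JB,j}\ge V-2z>A_N$. So some chain attains $D_{N,j}$.

*Case 1: this chain visits a marked row.* Let $lB$ be the last such row, visited in column $j'$. The part of the chain in rows greater than $(l-1)B$ is a tail of level $l$. The value accumulated before it is at most $D_{(l-1)B,j'}$. Comparing the tail with the marked rows by items 1 and 2 gives
$$D_{N,j}\le D_{JB,j}+5z .$$
Item 3 and (7) give $D_{i,j}\le\max\{A_i,\ D_{i-B,j}+\theta+z\}$. Iterate this $m$ times from $i=JB$. Since $D_{JB,j}\ge V-2z$, the terms containing $A_i$ are excluded by (8). Hence
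$$D_{N,j}-D_{(J-m)B,j}\le m\theta+(m+5)z .$$
This span contains $(m+1)B\ge K+B+1$ packets.

*Case 2: this chain avoids the marked rows.* It is then a tail of some level $l$. Its starting value is at most $A_{lB}$ if $l\ge1$, and at most $D_{0,j'}$ if $l=0$, where $j'$ is its first column. Item 2 and (3) give $D_{N,j}\le V+2\theta$.

By (9), we must have $h_*<e^{\theta/3}$. So $V$ is attained by a term of the second kind, and $V\le D_{0,j}+J(\theta/3+1)$. Packets $0,\dots,JB$ thus span at most $(1/3+o(1))J\theta$. Some $(m+1)B$ consecutive ones span at most $(m+1)(1/3+o(1))\theta\le m\theta$. The claim follows.

### 4) Conclusion

Let $q$ be the probability in Lemma 3. For each $j\in[H,2H)$, the claim shows that the following event has probability at least $H^{-\varepsilon/2}-q$: all the given packets pass node $j$, and $K+B+1$ consecutive ones leave it within a span of $(m+\varepsilon/10)\theta$.

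This event is independent of $E_{j+1}$. With probability at least $H^{-m-\varepsilon/10}$, node $j+1$ harvests nothing during that span. It can then forward at most $B$ of those packets and store at most $K$, so the first drop occurs at node $j+1$. Summing these disjoint events over $j$,
$$q\ge H\,(H^{-\varepsilon/2}-q)\,H^{-m-\varepsilon/10}.$$
Hence $q\ge H^{1-m-\varepsilon}$ for large $H$. ∎

## Appendix C: Proof of Lemma 4

Fix $\varepsilon\in(0,1/20)$ and an integer $h\in[n^\varepsilon,4n]$. Put $H=\lfloor h^{1/(m+2\varepsilon)}\rfloor$ and $\theta=\ln H$. We show that w.o.p., for all nodes $k\ge h$,
$$X_k(I)\le(1+4\varepsilon)\frac B\theta\big(|I|+W(h)+1\big)+L^2. \tag{10}$$

Fix a range of consecutive source packets generated in $[-n^4,0]$, and an integer $x\le n^4$. Let $Z_l$ be the number of packets from this range that leave node $k-h+2Hl$. Call stage $l$ *dense* if they leave within a span of $x$ and $Z_l\ge(1+4\varepsilon)Bx/\theta+L^2$.

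At a dense stage, divide these packets into consecutive groups of $N'=B(J+2)$. At most $x/((1-\varepsilon)J\theta)\le(1-2\varepsilon)Z_l/N'$ groups violate the span condition of Lemma 3. So at least $\varepsilon Z_l/N'$ groups satisfy it. Given the upstream nodes, at a dense stage,
$$\mathbb E[Z_{l+1}\mid\text{upstream}]\le Z_l\big(1-\varepsilon H^{1-m-\varepsilon}/N'\big).$$
There are $\lfloor h/2H\rfloor\ge H^{m-1+2\varepsilon}/3$ stages, and $N'=O(L)$. Hence w.o.p. not all stages are dense. A union bound makes this simultaneous over all ranges, $x$ and $k$.

If (10) failed, take the range from the first to the last packet counted in $X_k(I)$, and take $x=\lceil|I|+W(h)\rceil$. Every stage would then be dense. This proves (10).

Taking $k=h=n$ and $|I|=n^2$, and letting $\varepsilon\to0$, gives the throughput bound. Here we use $W(h)\le hL^2$, which follows from Lemma 2(a). The exceptional event is negligible because $X_n(I)\le B+E_n(I)$.

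Now let $h\le h'\le2hn^\varepsilon$, and consider a part of a characteristic that lies in $h'$ consecutive nodes. It spends at most $W(h)$ in nodes below $h$. By Lemma 1(c), the packets that cross the remainder all leave its first node during its time interval. So (10) bounds its cost, up to $2B$. Lemma 2(d) with $T=\theta/(1+4\varepsilon)$ yields
$$W(h')\le L^8\big(W(h)+(h')^{\kappa}n^{O(\varepsilon)}\big).$$
Start from $W(\lceil n^\varepsilon\rceil)\le2n^\varepsilon L^2$ and iterate $O(1/\varepsilon)$ times. Each step uses the preceding bound on a time window longer by at most $4nL^2$, which stays inside $[-n^4,0]$. We obtain $W(h)\le h^\kappa n^{O(\varepsilon)}$ w.o.p., where the implied constant does not depend on $\varepsilon$. ∎

## Appendix D: Proof of Lemma 5

Here $m\ge2$ and $\kappa\ge1/2$. All end times lie in $[-3n^3,0]$. We first show that drops are rare except where the traffic is dense. We then compare the line with a sparser line that drops nothing.

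### 1) Priced cuts

Give a cut on $(u,t]$ a terminal node $\gamma(t+)\ge\gamma(t)$. Its *advance* on a subinterval $(s,s']$ is $\gamma(s'+)-\gamma(s+)$. Its *$a$-cost* there is the cost of the restriction plus $a$ times the advance. Let $F_a(j;u,t)$ be the least $a$-cost of a cut on $(u,t]$ with terminal node $j$. Define
$$\omega(\tau)=\min\{L^5\sqrt\tau,\ L^{0.1}(1+\tau/L^2)\}.$$

**Lemma 7.** *Fix $\varepsilon>0$. For the powers of two $a\in[n^{-2},n^{-\varepsilon}]$, there are numbers*
$$\mu(a)=B/\ln(1/a)+O(L^{-1.9})$$
*such that w.o.p. $|F_a(j;u,t)-\mu(a)(t-u)|\le\omega(\tau)$ whenever $1\le j\le4n$, $1\le\tau\le n$ and $t-u\le\tau$.*

**Proof:** Let the duration $d$ be an integer, and let $f(d)=\mathbb EF_a$. Resample all energy arrivals in one unit of time. On that unit, replace the old optimal cut by its value at the right endpoint. Its $a$-cost increases by at most $2B$ plus a Poisson variable of mean one.

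By symmetry, the martingale increments of $F_a$ over unit times have $p$-norm $O(p)$. Burkholder's inequality gives $\|F_a-f(d)\|_p=O(p^2\sqrt d)$. Hence
$$\mathrm P\{|F_a-f(d)|>Cx^2\sqrt d\}\le e^{-x},\qquad x\ge2. \tag{11}$$

Concatenating optimal cuts backward in time shows that $f$ is subadditive. Let $\mu(a)=\lim f(d)/d$. Conversely, split an optimal cut of duration $2d$ at its midpoint, which adds at most $B$ to the cost. The splitting node is within $(B+E_j(u,t])/a$ of $j$. Applying (11) to all these possible nodes gives
$$f(2d)\ge2f(d)-O\big(\sqrt d\,\ln^2(d/a)\big).$$
Summing over repeated doublings gives $|f(d)-\mu(a)d|=O(\sqrt d\ln^2(d/a))$. Together with (11), this proves the bound $L^5\sqrt\tau$. Noninteger endpoints add only $O(L^2)$, by Lemma 2(a).

Now let $d\le L^{20}$ and $T=\ln(1/a)$. Lemma 2(b) supplies a cut made of energy-free pieces of length $T-4\ln L$, each with $a$-cost at most $B+2L^{-2}$. In the other direction, an optimal cut lies in $L^{21}/a$ consecutive nodes, so Lemma 2(c) bounds its cost from below. The two bounds give
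$$F_a=Bd/T+O\big((1+d/L^2)\ln L\big).$$
Comparing with the first estimate at $d=L^{20}$ gives $\mu(a)=B/T+O(L^{-2}\ln L)$. The second bound in $\omega$ follows for $\tau\le L^{20}$. For larger $\tau$, the first bound is the smaller one. ∎

Fix $\tau$, and write $\omega=\omega(\tau)$. The *excess* of a cut on an interval of length $d\le\tau$ is its $a$-cost minus $\mu(a)d$. By Lemma 7, every excess is at least $-\omega$, and an optimal cut has excess at most $\omega$. Splitting a cut costs at most $B$, so passing to a subinterval increases the excess by at most $3\omega$.

Put $\zeta=2^{\lfloor\sqrt L\rfloor}$. Then $\mu(a\zeta)-\mu(a)\ge L^{-1.5}/10$. Applying the lower bound of Lemma 7 at the price $a\zeta$, we obtain
$$\text{excess}\le10\omega\ \text{ and }\ d\ge\tfrac12L^{1.6}\omega\quad\Longrightarrow\quad\text{advance}\ge\frac{d}{a\zeta L^2}>\frac{2d}{a\zeta^2}. \tag{12}$$

### 2) The reach of a characteristic

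The *reach* of the characteristic from $(j,t)$ is $\Psi(\tau)=j-\Gamma((t-\tau)+)$. Put $\tau_*=2L^{1.7}$.

**Lemma 8.** *Fix $\varepsilon>0$. If $\tau_*\le\tau'\le\tau\le n$ and $\Psi(\tau)\ge n^\varepsilon\tau$, then $\Psi(\tau)/\tau\lesssim\Psi(\tau')/\tau'$.*

**Proof:** We first show that, for $L^{1.6}\omega(\tau)\le\tau'\le\tau$,
$$\Psi(\tau)>\tau/a\quad\Longrightarrow\quad\Psi(\tau')>h_0:=\tau'/(a\zeta^2). \tag{13}$$
Suppose not. Let $\gamma$ attain $F_a(j;t-\tau,t)$. Since $F_a\le\tau$, its advance is at most $\tau/a$. Hence $\gamma>\Gamma$ just after time $t-\tau$.

By (12), $\gamma$ advances by more than $h_0$ on $(t-\tau'/2,t]$. Hence $\gamma\le\Gamma$ on $I=(t-\tau',t-\tau'/2]$. Let $(u,u']$ be the maximal interval containing $I$ on which $\gamma\le\Gamma$. Then $u>t-\tau$, and
$$\Gamma(u)<\gamma(u+)\le\Gamma(u+),\qquad\Gamma(u'+)\le\gamma(u'+).$$

By Lemma 1(a) and (c), every packet that crosses $\Gamma$ in $(u,u']$ also crosses $\gamma$ there. So on this interval $\Gamma$ costs at most $2B$ more than $\gamma$, and it advances no further. Its excess is therefore at most $5\omega$ on $(u,u']$, and at most $8\omega$ on $I$. By (12), $\Gamma$ advances by more than $h_0$ on $I$. This contradiction proves (13).

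The map
$$\tau\mapsto L^{1.6}\omega(\tau)=\min\{L^{6.6}\sqrt\tau,\ L^{1.7}+\tau L^{-0.3}\}$$
brings any $\tau\le n$ below $\tau_*$ in $O(\ln L)$ steps. Iterating (13), and stopping at $\tau'$, loses a factor $(2\zeta^2)^{O(\ln L)}=n^{o(1)}$. ∎

From now on, $k_0=\lceil n^{1/(2mB)}\rceil$ and $k_0\le k\le n$. By Lemma 4, a characteristic from a node $j\in[k/4,4k]$ has $\Psi(k^\kappa n^\varepsilon)=j$ for each fixed $\varepsilon>0$. Lemma 8 then gives
$$\tau k^{1/m}\lesssim\Psi(\tau),\qquad\tau_*\le\tau\le k^\kappa. \tag{14}$$

### 3) Counting drops

Consider a drop at node $j+1$ at time $t$. Let $v$ be the last overflow time of that node before $t$. Then $t-v\le L^2$, and
$$X_j(v,t]\ge K+B+1+E_{j+1}(v,t]. \tag{15}$$
The *reach of the drop* is $\Psi(\tau_*)$ for the characteristic $\Gamma$ from $(j,v)$.

**Lemma 9.** *(a) Fix $\varepsilon>0$, and let $n^\varepsilon\le H\le j$. For each integer time $s$, there is an event of probability at most $H^{-m}n^{o(1)}$, determined by the energy arrivals at nodes $(j-H,j+1]$ during $[s-3L^2,s]$, with the following property. On the event of Lemma 2, it occurs whenever node $j+1$ has a drop of reach at least $H$ in $(s-1,s]$.*

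*(b) The number of drops in any $y\ge k^{1/m}$ consecutive nodes of $[k/2,3k]$, during any interval of length $x\ge1$, is $\lesssim1+xy/k$.*

**Proof:** (a) By Lemmas 1(c) and 2(a), the positive part of $\Gamma$ in its last $\tau_*$ time units costs at most $4L^2$. So at some time $u\in(v-\tau_*,v]$, $\Gamma$ jumps over a stretch of at least $H/L^3$ nodes of $(j-H,j]$.

Put $T=\ln H-8\ln L$. By Lemma 2(b), for each $M'\le8L^2$, any interval of length at most $M'T$ carries a cut inside this stretch of cost at most $BM'$.

Let $\Gamma$ have $M$ pieces on $(u,v]$. Extend it by a piece at node $j+1$ on $(v,t]$, and let $R$ be the total number of arrivals on the extended cut. The packets that cross $\Gamma$ in $(u,v]$ are distinct from those in (15), by Lemma 1(b). Together they number at least $BM+R+K+B+1$. None of them has entered the stretch by time $u$, and all have passed it by time $t$. So all of them cross every cut on $(u,t]$ inside the stretch. Since $mB\le K+B$, this forces
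$$t-u>(M+m+\lfloor R/B\rfloor)\,T. \tag{16}$$
The same argument on $(u,v]$ gives $M\le1+\tau_*/T\le L^{0.8}$.

Take the event that some cut of duration at most $2L^2$ ends in $(s-1,s]$, has $M\le L^{0.8}$ pieces in $(j-H,j]$ followed by one at $j+1$, and satisfies (16). As in Appendix A, its probability is at most
$$\sum_{M\le L^{0.8}}\ \sum_{R\ge0}H^M(2L)^{M+R+1}e^{-(1-1/L)\left((M+m+\lfloor R/B\rfloor)T-1\right)}\le H^{-m}L^{O(L^{0.8})}.$$
The last factor is $n^{o(1)}$.

(b) Take $H=\lfloor k^{1/m}n^{-\varepsilon}\rfloor$ with $\varepsilon$ small. By (14), every characteristic concerned has $\Psi(\tau_*)\ge H$. Divide the region into boxes of $H$ nodes and unit duration. A packet dropped in a box entered its nodes at most $\tau_*$ earlier. So by Lemma 2(a), each box contains $O(L^2)$ drops.

Mark a box if one of its events from (a) occurs. This has probability at most $H^{1-m}n^{o(1)}$, and the marks split into $O(L^2)$ families of independent variables. Apply Chernoff's bound to each family, take a union bound over regions, and let $\varepsilon\to0$. ∎

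### 4) Small reach implies dense traffic

Fix $\delta\in(0,1/25)$, and put
$$\rho=\frac{B}{(1/m+6\delta)L},\qquad w=k^{\kappa-5\delta}.$$

**Lemma 10.** *W.o.p., if $k\le j\le2k$ and the characteristic $\Gamma$ from $(j,t)$ has $\Psi(\tau_*)<k^{1/m+\delta}$, then*
$$X_j(t-x,t]\ge(\rho+3\delta/L)\,x\qquad\text{for }w\le x\le k^{\kappa-3\delta}.$$

**Proof:** Lemma 8 gives $\Psi(2x)\lesssim xk^{1/m+\delta}$. Choose $a$ within a factor two of $k^{-1/m-2\delta}$, and write $\omega=\omega(2x)$. Let $\gamma$ attain $F_a(j;t-2x,t-x)$. By (12), its advance exceeds $\Psi(2x)$. Its advance is also at most $x/a\le2k^{1-\delta}$.

Let $u$ be the last time in $(t-2x,t-x]$ with $\gamma(u)<\Gamma(u)$. Let $c'$ be the cost of $\gamma$ on $(u,t-x]$, and let $c$ be the cost of $\Gamma$ on $(u,t]$. The bounds on the excess give
$$c'+a(j-\gamma(u))\le\mu(a)(t-x-u)+4\omega,$$
$$c+a(j-\Gamma(u+))\ge\mu(a)(t-u)-\omega .$$
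Therefore $c-c'\ge\mu(a)x-5\omega$.

At least $c-2B$ packets cross $\Gamma$ in $(u,t]$. By time $t$, each has left node $j$ or been dropped. Those that leave node $j$ by time $t-x$ cross $\gamma$ after $u$, so there are at most $c'$ of them. By Lemma 9(b), the number dropped is $\lesssim1+x^2/(ak)\lesssim xk^{-\delta}$. Thus $X_j(t-x,t]\ge\mu(a)x-o(x/L)$. Finally, $\mu(a)\ge\rho+4\delta/L$ by Lemma 7. ∎

### 5) Comparison with a line without drops

Run a second line with the same energy arrivals and battery capacity, but with infinite buffers and a periodic source of rate $\rho$. Let $Y_j$ count its departures. Lemma 1 applies to this line too.

In this line, a complete characteristic of duration $d$ costs at most $\rho d+1$. By Lemma 2(d), those from nodes $j\le2k$ last $\lesssim k^{\kappa-6\delta}$, and hence less than $w$. Therefore
$$\big|Y_j(I)-\rho|I|\big|\le w,\qquad j\le2k. \tag{17}$$

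Divide the nodes from $k_0$ to $n$ into ranges $[k,2k]$, truncating the last. In each range put $\chi=k^{\kappa-4\delta}$, and define
$$\Phi_j=\max\sum_{I}\big(Y_j(I)-X_j(I)-\chi\big).$$
The maximum is over finite families of disjoint intervals in $(-n^3-n(n-j),\,0]$. Passing to the next range increases $\chi$, so it cannot increase $\Phi_j$.

*Initial value.* Divide time into slots of length $1/\rho\ge L/(mB)$. By (17), $\Phi_{k_0}$ is at most the number of slots with no departure from node $k_0$ of the original line. By (1), each slot is of this kind with probability at most $e^{-\lambda/\rho}+k_0e^{-1/\rho}=n^{-\Omega(1)}$.

*One block of nodes.* Divide a range into $O(k^{6\delta})$ blocks $(j,j']$ of at most $k^{1-6\delta}$ nodes. By (14), characteristics and packets of the original line spend at most $w$ in a block.

Take an optimal family for $\Phi_{j'}$. Each of its intervals has $Y_{j'}(I)\ge\chi$. Each gap between consecutive intervals contains at least $\chi$ departures of the original line, since otherwise merging the two intervals would increase the sum. Thus there are $O(n^3/\chi)$ intervals, and all intervals and gaps are longer than $w$.

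Let $(s,t]$ belong to the family. Restrict the original line's characteristic from $(j',t)$ to the block, and let this restriction have time interval $(t_0,t]$ and cost $c$. Restrict the second line's characteristic from $(j',s)$ in the same way, obtaining $(s_0,s]$ and cost $c'$. Either restriction may be empty. Both $t-t_0$ and $s-s_0$ are at most $w$.

Each restriction is a cut for both lines. By Lemma 1,
$$Y_{j'}(s,t]\le Y_j(s_0,t_0]+c-c',$$
$$X_{j'}(s,t]\ge X_j(s_0,t_0]+c-c'-\#\{\text{drops in the block during }(s-w,t]\}.$$
For the first inequality, the cumulative count of the second line at $(j',t)$ is at most its count at $(j,t_0)$ plus $c$. Its count at $(j',s)$ is at least its count at $(j,s_0)$ plus $c'$. For the second inequality, take the packets counted in $X_j(s_0,t_0]$ together with the $c$ crossing packets. Each has left node $j'$ or been dropped by time $t$, and at most $c'$ have left it by time $s$.

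The intervals $(s-w,t]$ are disjoint. Hence $\Phi_{j'}-\Phi_j$ is at most the number of drops in the block during these intervals. There are three kinds of such drops.

1. *Drops of reach at least $k^{1/m+\delta}$.* A node has $O(L^2)$ drops per unit time. By Lemma 9(a), on the event of Lemma 2, the expected number of these drops over the whole range is at most $n^{3+o(1)}k^{-m\delta}$.

2. *Drops during $(s-w,\,s+wL^3]$.* By Lemma 9(b), there are $\lesssim wk^{-6\delta}$ for each interval and block. Over the whole range, there are $\lesssim n^3w/\chi=n^3k^{-\delta}$.

3. *All other drops.* We show that there are none. Suppose one occurs at node $i+1$, with preceding overflow time $v$. Put $x=\min\{v-s,\ k^{\kappa-3\delta}\}$, so that $x\ge wL^2$. Lemma 10 gives $X_i(v-x,v]\ge(\rho+3\delta/L)x$.

   At most $3w$ of these packets leave node $i$ after $v-w$. By Lemma 9(b), $\lesssim xk^{-6\delta}$ of the others are dropped in the block. The rest leave node $j'$ during $(v-x,v]$. With (17),
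   $$X_{j'}(v-x,v]-Y_{j'}(v-x,v]\ge\delta x/L .$$
   Remove $(v-x,v]$ from $(s,t]$. If $x=v-s$, this increases the sum without adding an interval. Otherwise it adds one interval but gains $\delta x/L>\chi$. Both cases contradict optimality.

Sum over the $O(L)$ ranges. On an event of overwhelming probability, the expected value of $\Phi_n$ is at most $n^{3-\Omega(1)}$. By the definition of $\Phi_n$ and (17),
$$X_n(-n^3,0]\ge\rho n^3-w-\chi-\Phi_n .$$
Hence $\rho_n\ge\rho-n^{-\Omega(1)}$. Letting $\delta\to0$ proves the lemma. ∎
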